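# THE COMPLEXITY OF FINDING A NONZERO SCALED STATIONARY POINT OF AN $l_p$ PENALIZED CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The origin is always a scaled stationary point of $f(x)=H(x)+\lambda\|x\|_p^p$, $0<p<1$. In this paper, we ask how many evaluations of $H$ and $\nabla H$ are needed to find a better one, when $H$ is convex and nonnegative with a Lipschitz gradient and $f(0)\ge\rho\min f$ for a given $\rho>1$. We show that the worst-case randomized complexity of getting below $f(0)$ is $M_p(\rho)^n$, where $M_p$ is an explicit series and $M_{1/2}(\rho)=(1-\rho^{-2})^{-1/2}$. This holds up to factors polynomial in $n$, $1/(\rho-1)$ and a condition number, which is polynomially large in the lower bound. Reaching an $\varepsilon$ scaled stationary point then takes $O(\varepsilon^{-2})$ further evaluations. The same bounds hold for approximating the global minimum within the factor $\rho$. For the least squares loss, deciding whether a nonzero scaled stationary point exists is NP-hard.

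**Key words.** Non-Lipschitz optimization, scaled stationary point, smoothing SQP algorithm, evaluation complexity, stable distribution.

**AMS subject classifications.** 90C26, 90C60, 65K05, 60E07

## 1. Introduction

Worst-case analysis in nonconvex optimization usually counts the steps needed to reach a stationary point. With a non-Lipschitz penalty, however, one stationary point is known in advance. We consider the problem

$$\min_{x\in\mathbb R^n}\ f(x):=H(x)+\lambda\|x\|_p^p,\qquad \|x\|_p^p=\sum_{i=1}^n|x_i|^p, \tag{1.1}$$

where $0<p<1$, $\lambda>0$, and the loss satisfies the following assumption.

$(A_H)$ $H:\mathbb R^n\to[0,\infty)$ is convex and differentiable, $H(0)>0$, and $\nabla H$ is Lipschitz in the Euclidean norm with constant $\beta>0$.

Following Bian and Chen [5], we call $x$ an *$\varepsilon$ scaled stationary point* if $\|G(x)\|_\infty\le\varepsilon$, where

$$G_i(x)=x_i[\nabla H(x)]_i+\lambda p|x_i|^p,$$

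and a *scaled stationary point* if $G(x)=0$. Every local minimizer is a scaled stationary point.

In [5], Bian and Chen propose a smoothing sequential quadratic programming (SSQP) algorithm that reaches an $\varepsilon$ scaled stationary point in $O(\varepsilon^{-2})$ steps, for a class of problems containing (1.1). They point out that $x=0$ is a trivial solution of $G(x)=0$, and they use an experiment to show that their algorithm can leave it for a point of lower value. Their complexity theorem does not distinguish these two outcomes. This suggests a question: *what is the worst-case complexity of finding a scaled stationary point that is better than the trivial one?*

Later work improves the dependence on $\varepsilon$. Bian, Chen and Ye [6] obtain $O(\varepsilon^{-3/2})$ with second derivatives. Ge, He and He [12] obtain $O(\log\varepsilon^{-1})$ for $l_2$-$l_p$ problems from certain initial points. These bounds do not address how to find a point below $f(0)$. Chen, Ge, Wang and Ye [8] give sufficient conditions for the origin to be, or not to be, a global minimizer of the $l_2$-$l_p$ problem, and prove that global minimization is strongly NP-hard. Hardness with additive errors is shown in [9]. On the positive side, the inequalities $\|x\|_1^p\le\|x\|_p^p\le n^{1-p}\|x\|_1^p$ show that the $l_1$ relaxation approximates $f^*:=\min f$ within the factor $n^{1-p}$. It therefore improves on the origin if $f(0)>n^{1-p}f^*$.

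The aim of this paper is to answer the question for every gap $f(0)\ge\rho f^*$ with $\rho>1$. Let

$$q=\frac1{1-p},\qquad r=\frac p{1-p},\qquad c=(1-p)p^r,$$

$$M_p(\rho)=\sum_{k=0}^\infty\alpha_k\rho^{-qk},\qquad \alpha_k=\frac{\Gamma(kq+1)}{k!\,\Gamma(kr+1)}\,c^k. \tag{1.2}$$

For $p=\frac12$ we have $\alpha_k=\binom{2k}k4^{-k}$, so $M_{1/2}(\rho)=(1-\rho^{-2})^{-1/2}$. The polynomial factors in our bounds involve a scale invariant condition number $\chi$ and an integer $J=O(n\rho^2/(\rho-1)^2)$, both defined in (1.3) below. Under $(A_H)$ we prove the following.

- A randomized algorithm finds, with probability at least $1-1/e$, an $\varepsilon$ scaled stationary point with $f(x)<\rho f^*$. It uses $O(J^{7/2}\chi^3M_p(\rho)^n+\chi f(0)^2\varepsilon^{-2})$ evaluations (Theorem 3.3).
- For any randomized algorithm with at most $M_p(\rho)^n/(500J)$ evaluations, there is a problem with $f(0)\ge\rho f^*$ and $\chi\le J^{7/p}$ on which it fails with probability more than $\frac12$. It finds neither a point below $f(0)$ nor a nonzero scaled stationary point (Theorem 4.3).

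For $\rho\ge2$ and the class $\chi\le n^{8/p}$, it follows that polynomially many evaluations get below $f(0)$ exactly when $\rho=\Omega((n/\ln n)^{1-p})$. We also find the leading constant $p^p$ of the best approximation ratio for budgets between polynomial and exponential (Corollary 4.5). We are not aware of earlier matching bounds for either task.

Several ideas come from elsewhere. Covering arguments, and lower bounds that hide a point outside a convex body, are used by Brieden et al. [7] for approximating radii of convex bodies. Optimal exponential bases for approximating subset minimization problems in oracle models are determined by Esmer et al. [10]. Stable random weights are used to estimate norms by Indyk [13], and weighted $l_1$ majorants of concave penalties are used by Zou and Li [15]. Our two changes of measure follow the pattern of rate distortion theory [4]. The new ingredient is an explicit pair of distributions, one for weights and one for hidden minimizers, whose bounds coincide.

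We count evaluations only, and we do not claim that the polynomial factors or the term $\varepsilon^{-2}$ are optimal. The nonconvex losses and the other penalties allowed in [5] are not covered.

The remaining sections are arranged as follows. Section 2 studies how well a weighted $l_1$ norm can approximate $\|\cdot\|_p$. Section 3 gives the algorithm and its complexity, and Section 4 gives the lower bound. Section 5 treats the least squares loss.

Throughout, $|x|=(|x_1|,\dots,|x_n|)^T$, $f_0=f(0)$, $R=(f_0/\lambda)^{1/p}$, $M=M_p(\rho)$ and

$$\kappa=\rho^{-q},\qquad \gamma=(1-p)(1-\sqrt\kappa),\qquad J=\Big\lceil\frac{2n}{\gamma^2}\Big\rceil,\qquad \chi=2+\frac{\beta R^2}{f_0}. \tag{1.3}$$

Note that $r=pq=q-1$ and $J\ge3$. Constants in $O(\cdot)$ depend only on $p$.

## 2. Weighted $l_1$ Approximations

In this section, we show that a suitable random weighted $l_1$ norm is accurate at any given point with probability about $M^{-n}$, and that no distribution of weights does substantially better. Let

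$$\mathcal W=\Big\{w\in(0,\infty)^n:\ \sum_{i=1}^n w_i^{-r}=1\Big\}.$$

For $z\in(0,\infty)^n$, the vector $w(z)=(\sum_iz_i^{-r})^{1/r}z$ belongs to $\mathcal W$. We also define

$$v(t)=\max_{a\ge0}\,(a^p-at)=ct^{-r}\quad(t>0),\qquad V(z)=\sum_{i=1}^nv(z_i).$$

**Lemma 2.1.**

(i) *If $w\in\mathcal W$, then $\|x\|_2\le\|x\|_p\le\langle w,|x|\rangle$ for all $x$. The vector $u=(w_i^{-q})_{i=1}^n$ satisfies $\|u\|_p=\langle w,u\rangle=1$.*

(ii) *If $z\in(0,\infty)^n$ and $y\ge0$, then $\langle w(z),y\rangle^p\le\rho\,(\langle z,y\rangle+\kappa V(z))$.*

*Proof.* For (i), apply Hölder's inequality to $\sum_i(w_i|x_i|)^pw_i^{-p}$ with exponents $1/p$ and $q$. The claim on $u$ follows from $pq=q-1=r$.

For (ii), let $s=\sum_iz_i^{-r}$. The weighted arithmetic-geometric mean inequality gives

$$\langle z,y\rangle+\kappa V(z)=p\,\frac{\langle z,y\rangle}p+(1-p)\kappa p^rs\ \ge\ \kappa^{1-p}s^{1-p}\langle z,y\rangle^p=\rho^{-1}\langle w(z),y\rangle^p.\qquad\square$$

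Let $S$ be the positive stable law of index $p$. This is the probability measure on $(0,\infty)$ with

$$\int e^{-at}\,S(dt)=e^{-a^p},\qquad a\ge0; \tag{2.1}$$

see [11, Section XIII.6]. For $a\ge0$, let $Z_a$ have the law $S_a(dt)=e^{a^p-at}S(dt)$, and put

$$X_a=aZ_a+\kappa v(Z_a).$$

**Lemma 2.2.**

(i) *We have $\alpha_k\le1$ for all $k$, and $\int e^{sv}\,dS=\sum_k\alpha_ks^k\le1/(1-s)$ for $0\le s<1$. In particular, $\int e^{\kappa v}\,dS=M$.*

(ii) *$\mathbb EX_a\le(1-\gamma)a^p+\ln(1/\gamma)$.*

(iii) *$X_a$ is stochastically nondecreasing in $a$.*

*Proof.* (i) For $k\ge1$, write $t^{-kr}=\Gamma(kr)^{-1}\int_0^\infty a^{kr-1}e^{-at}\,da$. By (2.1),

$$\int v^k\,dS=\frac{c^k}{\Gamma(kr)}\int_0^\infty a^{kr-1}e^{-a^p}\,da=\frac{c^k\,\Gamma(kq)}{p\,\Gamma(kr)}=k!\,\alpha_k. \tag{2.2}$$

Markov's inequality gives $S((0,t])\le\inf_{a\ge0}e^{at-a^p}=e^{-v(t)}$. Since $v$ is a decreasing bijection of $(0,\infty)$, we obtain $S(v\ge s)\le e^{-s}$ for all $s>0$. Hence $\int v^k\,dS\le k!$, and (i) follows by expanding the exponential.

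(ii) From (2.1),

$$\mathbb E\,e^{-saZ_a}=\exp\big(-a^p((1+s)^p-1)\big),\qquad s\ge0, \tag{2.3}$$

so $\mathbb E(aZ_a)=pa^p$. By (i),

$$\mathbb E\exp\big(aZ_a+\sqrt\kappa\,v(Z_a)-a^p\big)=\int e^{\sqrt\kappa\,v}\,dS\le\frac1\gamma.$$

Jensen's inequality yields $\sqrt\kappa\,\mathbb Ev(Z_a)\le(1-p)a^p+\ln(1/\gamma)$. Multiplying by $\sqrt\kappa$ and adding $pa^p$ proves (ii).

(iii) Let $0\le a<a'$, and let $\zeta_a$ be the quantile function of $Z_a$. The density of $S_{a'}$ with respect to $S_a$ is decreasing, so $\zeta_{a'}\le\zeta_a$. By (2.3), $a'Z_{a'}$ has the law of an independent sum $aZ_a+dZ_d$ with $d^p=(a')^p-a^p$. Thus $a'\zeta_{a'}\ge a\zeta_a$. As $v$ is decreasing,

$$a'\zeta_{a'}+\kappa v(\zeta_{a'})\ge a\zeta_a+\kappa v(\zeta_a)\quad\text{on }(0,1).$$

Evaluating both sides at one uniform random variable proves (iii). □

By Lemma 2.2(i),

$$\pi(dt)=M^{-1}e^{\kappa v(t)}S(dt)$$

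is a probability measure. The next proposition shows that weights drawn from $\pi$ work for every vector, whatever the magnitudes of its components.

**Proposition 2.3.** *Let $Z$ have $n$ independent components with law $\pi$. For every $y\in\mathbb R^n$,*

$$\mathbb P\Big(\langle w(Z),|y|\rangle^p\le\rho\Big(1-\frac1J\Big)\|y\|_p^p\Big)\ge\frac{M^{-n}}{11J^{3/2}}. \tag{2.4}$$

*Proof.* We may assume that $y\ge0$ and $\|y\|_p=1$. For $j=1,\dots,J$, let

$$y^j=j^{1/p}y,\qquad Y_j(z)=\langle z,y^j\rangle+\kappa V(z),\qquad Q_j=S_{y^j_1}\otimes\cdots\otimes S_{y^j_n},$$

and let $F_j(t)=Q_j(Y_j\le t)$. Under $Q_j$, the variable $Y_j$ is a sum of independent variables with the laws of $X_{y^j_i}$. Hence Lemma 2.2(iii) gives $F_j\le F_{j-1}$. By Lemma 2.2(ii),

$$\mathbb E_{Q_J}(Y_J+1)\le(1-\gamma)J+n\ln(1/\gamma)+1\le(1-\gamma)J+\frac n\gamma\le\Big(1-\frac\gamma2\Big)J.$$

Markov's inequality shows that $F_J(J-1)\ge\gamma/2$. Since $F_1(0)=0$,

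$$\sum_{j=2}^J\big[F_j(j-1)-F_j(j-2)\big]\ge\sum_{j=2}^J\big[F_j(j-1)-F_{j-1}(j-2)\big]=F_J(J-1)\ge\frac\gamma2.$$

So there is $j\le J$ for which the set $E=\{z:\ j-2<Y_j(z)\le j-1\}$ has $Q_j(E)\ge\gamma/(2J)$.

The law of $Z$ has density $M^{-n}e^{Y_j-j}$ with respect to $Q_j$. Using $\gamma\ge\sqrt{2/J}$, we obtain

$$\mathbb P(Z\in E)\ge\frac{\gamma M^{-n}}{2e^2J}\ge\frac{M^{-n}}{11J^{3/2}}.$$

For $z\in E$, Lemma 2.1(ii) applied to $y^j$ gives $j\langle w(z),y\rangle^p\le\rho(j-1)$. This implies the event in (2.4). □

For $p=\frac12$, $S$ is the law of $1/(2g^2)$ with $g$ standard normal, and passing to $\pi$ only rescales $g$. The weights are then $w_i=\|g\|_2^2/g_i^2$ for a standard normal vector $g$.

We now exchange the roles of the weights and the point.

**Proposition 2.4.** *Suppose $M^n\ge4$. There are an integer $j\in[1,J]$ and a random vector $y\ge0$ with $\|y\|_p^p\le j$ such that*

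$$\mathbb P\big(\langle w,y\rangle^p\le\rho(j+2)\big)\le81JM^{-n},\qquad\forall w\in\mathcal W. \tag{2.5}$$

*Proof.* Let $\delta_0$ be the unit mass at $0$, and define a measure on $[0,\infty)$ by

$$\omega(da)=\delta_0(da)+\sum_{k\ge1}\frac{(\kappa c)^k}{k!\,\Gamma(kr)}\,a^{kr-1}\,da.$$

Termwise integration, as in (2.2), gives

$$\int e^{-at}\,\omega(da)=e^{\kappa v(t)}\quad(t>0),\qquad\int e^{-a^p}\omega(da)=M, \tag{2.6}$$

$$\int a^pe^{-a^p}\omega(da)=\sum_{k\ge1}kq\,\alpha_k\kappa^k\le\frac q{(1-\kappa)^2}\le\frac1{\gamma^2}.$$

Let $\hat y$ have independent components with law $M^{-1}e^{-a^p}\omega(da)$. Then $\mathbb E\|\hat y\|_p^p\le J/2$ and $\mathbb P(\hat y=0)=M^{-n}\le\frac14$. Therefore $\mathbb P(0<\|\hat y\|_p^p\le J)\ge\frac14$. Choose an integer $j\in[1,J]$ such that the event $j-1<\|\hat y\|_p^p\le j$ has probability at least $1/(4J)$. Let $y$ be $\hat y$ conditioned on this event.

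Fix $w\in\mathcal W$. Put $\tau=\rho(j+2)$ and $z=p(j+2)\tau^{-1/p}w$. Then

$$\kappa V(z)=\kappa(1-p)(j+2)^{-r}\tau^q=(1-p)(j+2).$$

If $\langle w,\hat y\rangle^p\le\tau$, then $\langle z,\hat y\rangle\le p(j+2)$. If also $\|\hat y\|_p^p>j-1$, then

$$\|\hat y\|_p^p-\langle z,\hat y\rangle-\kappa V(z)>-3.$$

By (2.6), the exponential of the left side has expectation $M^{-n}$. Hence the two conditions hold together with probability at most $e^3M^{-n}$. Conditioning multiplies this bound by at most $4J$, and $4e^3<81$. □

## 3. Randomized SSQP Algorithm

By Lemma 2.1(i), each $w\in\mathcal W$ gives convex subsets of the $l_p$ balls. The algorithm minimizes $H$ over such subsets for random $w$, and then starts the SSQP algorithm from the best point found. Every step solves a strongly convex quadratic program whose Hessian is diagonal. One *evaluation* returns $H(x)$ and $\nabla H(x)$ at one point.

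### 3.1. Proposed Algorithm

We use the smoothing function of [5],

$$\tilde f(x,\mu)=H(x)+\lambda\sum_{i=1}^n\theta^p(x_i,\mu),\qquad\theta(s,\mu)=\begin{cases}|s|&\text{if }|s|>\mu,\\ \frac{s^2}{2\mu}+\frac\mu2&\text{if }|s|\le\mu.\end{cases}$$

**Randomized SSQP Algorithm.** Given $\rho>1$, evaluate $f_0$ and set

$$N=\lceil11J^{3/2}M^n\rceil,\qquad m=\lceil4J\chi\rceil,\qquad K=\lceil m\chi/2\rceil,\qquad\eta=f_0/m.$$

*Phase I.* Draw $N$ independent copies of the vector $Z$ in Proposition 2.3. For each weight $w=w(Z)$ and each $l=1,\dots,m$, let

$$B=\{u:\ \lambda\langle w,|u|\rangle^p\le l\eta\}.$$

Set $u^0=0$ and compute

$$u^{k+1}=\arg\min_{u\in B}\ \langle\nabla H(u^k),u-u^k\rangle+\frac\beta2\|u-u^k\|_2^2,\qquad0\le k<K. \tag{3.1}$$

Let $x^0$ minimize $f$ among the origin and the $Nm$ points $u^K$.

*Phase II.* Set $\mu_0=(\eta/(\lambda n))^{1/p}$ and $\bar x^0=x^0$. For $k\ge0$, let $g=\nabla_x\tilde f(x^k,\mu_k)$, $s_i=\max\{|x_i^k|/2,\mu_k\}$, $d_i=\beta+8\lambda ps_i^{p-2}$ and

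$$x_i^{k+1}=x_i^k-\operatorname{sign}(g_i)\min\big\{|g_i|/d_i,\ s_i^{1-p/2}\mu_k^{p/2}\big\}, \tag{3.2a}$$

$$(\mu_{k+1},\bar x^{k+1})=\begin{cases}(\mu_k,\bar x^k)&\text{if }\tilde f(x^k,\mu_k)-\tilde f(x^{k+1},\mu_k)\ge4\lambda p\mu_k^p,\\(\mu_k/2,x^k)&\text{otherwise.}\end{cases} \tag{3.2b}$$

Phase II is the SSQP algorithm of [5] for the penalty $\varphi(t)=\lambda t$, with reduction factor $\frac12$. We use three facts about it [5, Lemmas 2.2, 3.3 and 3.5]:

$$0\le\tilde f(x,\mu)-f(x)\le\lambda n\mu^p, \tag{3.3}$$

$$\tilde f(x^{k+1},\mu_{k+1})\le\tilde f(x^{k+1},\mu_k)\le\tilde f(x^k,\mu_k)-\frac12\sum_{i=1}^n|g_i|\,|x_i^{k+1}-x_i^k|, \tag{3.4}$$

$$|x_i^kg_i-G_i(x^k)|\le3\lambda p\mu_k^p. \tag{3.5}$$

### 3.2. Theoretical Results

The first lemma bounds the value reached in Phase I.

**Lemma 3.1.** *With probability at least $1-1/e$, we have $f(x^0)\le\rho f^*-2\eta$.*

*Proof.* Let $x^*$ be a global minimizer, which exists because $f$ is continuous and coercive. Since $H\ge0$, we have $\|\nabla H\|_2^2\le2\beta H$. Therefore

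$$f_0\le H(x^*)+\|\nabla H(x^*)\|_2\|x^*\|_2+\frac\beta2\|x^*\|_2^2\le2H(x^*)+\beta\|x^*\|_2^2.$$

Moreover, $\|x^*\|_2^2\le R^2(f^*/f_0)^{2/p}\le R^2f^*/f_0$. Thus $f_0\le\chi f^*$, which gives

$$4\eta\le f^*/J. \tag{3.6}$$

Put $\rho'=\rho(1-1/J)$. Bernoulli's inequality gives

$$1/J\le\gamma\le(1-\rho^{-q})/q\le1-1/\rho,$$

so $\rho'\ge1$. By Proposition 2.3 and the choice of $N$, with probability at least $1-1/e$ one of the sampled weights satisfies

$$P:=\lambda\langle w,|x^*|\rangle^p\le\rho'\lambda\|x^*\|_p^p.$$

We claim that in this case

$$f(x^0)\le H(x^*)+P+2\eta. \tag{3.7}$$

If $P>f_0$, this follows from $f(x^0)\le f_0$. Otherwise, choose $l\in\{1,\dots,m\}$ with $P\le l\eta\le P+\eta$. The corresponding set $B$ contains $x^*$. By Lemma 2.1(i), all $u\in B$ satisfy $\lambda\|u\|_p^p\le l\eta$ and $\|u\|_2\le R$.

Iteration (3.1) is the projected gradient method. It satisfies $H(u^K)-H(u^*)\le\beta\|u^0-u^*\|_2^2/(2K)$ for a minimizer $u^*$ of $H$ over $B$ [3, Theorem 10.21]. Hence

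$$f(u^K)\le H(x^*)+\frac{\beta R^2}{2K}+l\eta\le H(x^*)+P+2\eta,$$

which proves (3.7). From (3.6) and (3.7), $f(x^0)\le\rho'f^*+2\eta\le\rho f^*-2\eta$. □

The next lemma is the complexity bound of [5], with the constants tracked for our choice of $\mu_0$.

**Lemma 3.2.** *We have $f(\bar x^k)\le f(x^0)+\eta$ for all $k$. For each $\varepsilon>0$, there is $k_\varepsilon=O(nm+\chi f_0^2\varepsilon^{-2})$ such that $\|G(\bar x^k)\|_\infty\le\varepsilon$ for all $k\ge k_\varepsilon$.*

*Proof.* By (3.3) and (3.4),

$$f(x^k)\le\tilde f(x^k,\mu_k)\le f(x^0)+\eta\le2f_0.$$

This proves the first claim and gives $\lambda|x_i^k|^p\le2f_0$.

Suppose that $\mu_k$ is halved at step $k$. By (3.4), $|g_i|\,|x_i^{k+1}-x_i^k|<8\lambda p\mu_k^p$ for every $i$. If the second term attained the minimum in (3.2a), this product would be at least $d_is_i^{2-p}\mu_k^p\ge8\lambda p\mu_k^p$. So the first term attains it, and $g_i^2<8\lambda p\mu_k^pd_i$. We also have

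$$(x_i^k)^2d_i\le\beta(x_i^k)^2+32\lambda|x_i^k|^p\le4^{1/p}\beta R^2+64f_0.$$

Together with (3.5) and $\lambda\mu_k^p\le f_0$, this yields

$$\|G(x^k)\|_\infty^2\le C_1\chi f_0\lambda\mu_k^p, \tag{3.8}$$

where $C_1$ depends only on $p$.

Let $\delta=\min\{\eta/n,\ \varepsilon^2/(C_1\chi f_0)\}$. Up to the first halving step with $\lambda\mu_k^p\le\delta$, we have $\lambda\mu_k^p\ge\delta/2$. In this range, each step that keeps $\mu_k$ lowers $\tilde f$ by at least $2p\delta$, so there are at most $f_0/(p\delta)$ such steps. There are $O(1+\ln(f_0/\delta))$ halving steps. Afterwards, (3.8) gives $\|G(\bar x^k)\|_\infty\le\varepsilon$. □

We can now state the upper bound.

**Theorem 3.3.** *Assume $(A_H)$ and let $\rho>1$, $\varepsilon>0$. The point $\bar x^k$ is an $\varepsilon$ scaled stationary point after*

$$O\big(J^{7/2}\chi^3M^n+\chi f_0^2\varepsilon^{-2}\big)$$

*evaluations. With probability at least $1-1/e$, we have $f(\bar x^k)\le\rho f^*-\eta$ for all $k$. In that event, if $f(0)\ge\rho f^*$, every accumulation point of $\{\bar x^k\}$ is a nonzero scaled stationary point with value less than $f(0)$.*

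*Proof.* Phase I uses at most $1+Nm(K+1)=O(J^{7/2}\chi^3M^n)$ evaluations, and this bound absorbs the term $nm$ in Lemma 3.2. Each step of Phase II uses one evaluation. The remaining claims follow from Lemmas 3.1 and 3.2 and the continuity of $f$ and $G$. □

## 4. Lower Complexity Bound

In this section, an *algorithm with $T$ evaluations* receives $n,p,\rho,\lambda,\beta$ and a random seed. It evaluates $H$ and $\nabla H$ at no more than $T$ adaptively chosen points, and then outputs a point. Its other computations are unrestricted.

Suppose that $1\le T\le M^n/(500J)$. Take $j$ and $y$ from Proposition 2.4, and set

$$\tau=\rho(j+2),\qquad\lambda=1+1/J,\qquad\beta=2n^{2/p}.$$

The penalty is concave on the nonnegative orthant, so a convex loss can almost cancel it there. Define

$$h(u)=\begin{cases}\max\{\tau-\|u\|_p^p,\,0\}&\text{if }u\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

We hide the point $y$ in this function by setting

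$$h_y=\sup\{\ell:\ \ell\text{ is affine},\ \ell\le h,\ \ell(y)\le0\}.$$

Both functions are proper, closed and convex, with $0\le h_y\le h$ and $h_y(y)=0$. Let

$$\hat H(x)=\min_u\Big\{h(u)+\frac\beta2\|u-x\|_2^2\Big\},\qquad H_y(x)=\min_u\Big\{h_y(u)+\frac\beta2\|u-x\|_2^2\Big\}.$$

These Moreau envelopes are convex and have $\beta$-Lipschitz gradients. The minimizer $u$ for $\hat H(x)$ is characterized by $\beta(x-u)\in\partial h(u)$, and $\nabla\hat H(x)=\beta(x-u)$. The same holds for $H_y$ [3, Chapter 6]. Note that $H_y\ge0$ and $H_y(y)=0$.

The first lemma shows that the loss $\hat H$ offers nothing better than the origin.

**Lemma 4.1.** *We have $\tau-1\le\hat H(0)\le\tau$. For problem (1.1) with $H=\hat H$, every $x$ satisfies*

$$f(x)\ge f(0)+\frac{\|x\|_p^p}J\qquad\text{and}\qquad G_i(x)\ge\frac{p|x_i|^p}J,\quad i=1,\dots,n. \tag{4.1}$$

*Proof.* Taking $u=0$ gives $\hat H(0)\le\tau$. For $s\ge0$, we have $s^p-\beta s^2/2\le1/n$, as one sees by considering $ns^p\le1$ and $ns^p\ge1$ separately. Hence $\hat H(0)\ge\tau-1$.

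Fix $x$, let $u$ be the minimizer for $\hat H(x)$, and put $\xi=\beta(u-x)=-\nabla\hat H(x)$. The affine function

$$\ell_x(u')=h(u)-\langle\xi,u'-u\rangle \tag{4.2}$$

satisfies $\ell_x\le h$. Since $h\le\tau$ on the orthant, we have $\xi\ge0$.

If $x_i>0$, then $u_i\ge x_i>0$. Evaluating $\ell_x\le h$ at $u-te_i$ for small $t>0$ gives $t\xi_i\le u_i^p-(u_i-t)^p$. Thus $\xi_i\le pu_i^{p-1}\le px_i^{p-1}$. If $x_i\le0$, then $-x_i\xi_i\ge0$. In both cases,

$$x_i[\nabla\hat H(x)]_i\ge-p|x_i|^p.$$

This proves the second inequality in (4.1). The first follows from

$$\hat H(x)-\hat H(0)=\int_0^1\langle\nabla\hat H(tx),x\rangle\,dt\ge-\|x\|_p^p\int_0^1pt^{p-1}\,dt=-\|x\|_p^p.\qquad\square$$

The second lemma shows that one evaluation rarely distinguishes the two losses.

**Lemma 4.2.** *For each fixed $x$, with probability at least $1-81JM^{-n}$ over $y$,*

$$H_y(x)=\hat H(x)\qquad\text{and}\qquad\nabla H_y(x)=\nabla\hat H(x). \tag{4.3}$$

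*Proof.* Use $u$, $\xi$ and $\ell_x$ from (4.2). If $\ell_x(y)\le0$, then $\ell_x\le h_y\le h$. Hence $h_y(u)=h(u)$ and $-\xi\in\partial h_y(u)$, which proves (4.3).

It remains to bound the probability that $\ell_x(y)>0$. Write $\ell_x(u')=b-\langle\xi,u'\rangle$. If $b\le0$, this probability is zero because $\xi\ge0$ and $y\ge0$.

Let $b>0$. We have $\ell_x(u')\le0$ whenever $u'\ge0$ and $\|u'\|_p^p=\tau$. Taking $u'=\tau^{1/p}e_i$ shows that every $\xi_i$ is positive. So $\xi=tw$ for some $t>0$ and $w\in\mathcal W$. Taking $u'_i=\tau^{1/p}w_i^{-q}$ and using Lemma 2.1(i) gives $b\le t\tau^{1/p}$. Thus $\ell_x(y)>0$ implies $\langle w,y\rangle^p<\tau$, and (2.5) applies. □

**Theorem 4.3.** *Let $\rho>1$ and $1\le T\le M^n/(500J)$. For every algorithm with $T$ evaluations, there is a problem (1.1) satisfying $(A_H)$, $f(0)\ge\rho f^*$ and $\chi\le J^{7/p}$ with the following property. With probability more than $\frac12$, all evaluated points and the output satisfy (4.1).*

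*In that event, none of these points has value less than $f(0)$, and none is a nonzero scaled stationary point. Any $\varepsilon$ scaled stationary point among them satisfies $\|x\|_\infty^p\le J\varepsilon/p$.*

*Proof.* Fix the seed and run the algorithm on $\hat H$. The origin, the evaluated points and the output are at most $T+2\le3T$ points, none of which depends on $y$. By Lemma 4.2, (4.3) holds at all of them with probability at least $1-243/500>\frac12$.

Averaging over the seed, we find a fixed $y$ for which this event has probability more than $\frac12$ over the seed. Take $H=H_y$. The event includes $H_y(0)=\hat H(0)$, which does not depend on the seed and therefore holds. Consequently,

$$f(0)\ge\tau-1\ge\rho(j+1)\ge\rho\lambda\|y\|_p^p=\rho f(y)\ge\rho f^*.$$

On the event, the runs on $H_y$ and $\hat H$ coincide, by induction on the number of evaluations. Lemma 4.1 and (4.3) then give (4.1) at all the points concerned.

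It remains to bound $\chi$. Lemma 2.2(i) gives $M\le(1-1/\rho)^{-1}$, so $\rho\ge2n$ would imply $M^n\le2$. Hence $\rho<2n\le J$, and $n\tau\le2n^2(J+2)\le J^3$. Since $1\le f_0\le\tau$ and $\lambda\ge1$,

$$\chi\le2+2(n\tau)^{2/p}\le2+2J^{6/p}\le J^{7/p}.\qquad\square$$

To compare the two bounds, consider the problems in dimension $n$ that satisfy $(A_H)$ and $\chi\le\bar\chi$. We define two complexities for this class.

- $T_{\rm esc}$ is the least $T\ge1$ for which some algorithm with $T$ evaluations outputs a point with $f(x)<f(0)$, with probability at least $\frac12$, on every problem with $f(0)\ge\rho f^*$.
- $T_{\rm app}$ is the least $T\ge1$ for which some algorithm with $T$ evaluations outputs a point with $f(x)<\rho f^*$, with probability at least $\frac12$, on every problem.

**Theorem 4.4.** *If $\rho>1$ and $\bar\chi\ge J^{7/p}$, then*

$$\frac{M_p(\rho)^n}{500J}\ <\ T_{\rm esc}\ \le\ T_{\rm app}\ =\ O\big(J^{7/2}\bar\chi^3M_p(\rho)^n\big).$$

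*Proof.* The first inequality is Theorem 4.3, and the second follows from the definitions. The last bound is attained by Phase I, by Lemma 3.1 and the count in the proof of Theorem 3.3. □

**Corollary 4.5.** *Fix $p$, let $\bar\chi=n^{8/p}$ and let $n\to\infty$. The following statements hold for $T=T_{\rm esc}$ and for $T=T_{\rm app}$.*

(i) *For fixed $\rho>1$, we have $T^{1/n}\to M_p(\rho)$.*

(ii) *For $\rho=\rho_n\ge2$, $T$ is bounded by a polynomial in $n$ if and only if $\rho_n=\Omega((n/\ln n)^{1-p})$.*

(iii) *If $\ln B_n/\ln n\to\infty$ and $\ln B_n/n\to0$, then*

$$\inf\{\rho>1:\ T\le B_n\}=(p^p+o(1))\Big(\frac n{\ln B_n}\Big)^{1-p}.$$

*Proof.* If $\rho$ is bounded away from $1$, then $J$ is at most a constant multiple of $n$. Theorem 4.4 then applies for large $n$, and $|\ln T-n\ln M|$ is at most a constant multiple of $\ln n$. This proves (i).

Since $\alpha_1=p^r$ and $\alpha_k\le1$, for $\rho\ge2$ we have

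$$1+p^r\kappa\le M\le1+p^r\kappa+2\kappa^2.$$

Thus $\ln M$ has the order of $\rho^{-q}$, which proves (ii).

For (iii), take $\rho=Cp^p(n/\ln B_n)^{1-p}$ with $C>0$ fixed. The same estimates give $\ln T=(C^{-q}+o(1))\ln B_n$. The claim follows because $T$ is nonincreasing in $\rho$. □

## 5. Least Squares Loss

A quadratic loss is determined by $n+1$ evaluations, so Section 4 gives no lower bound for it. In this section, we show that leaving the origin is still computationally hard.

A *label cover* instance consists of a bipartite graph with edge set $E$, finite sets $\Sigma$ and $\Sigma'$, and a map $\sigma_e:\Sigma\to\Sigma'$ for each edge. A labeling assigns elements of $\Sigma$ to the left vertices and elements of $\Sigma'$ to the right vertices. It satisfies $e$ if $\sigma_e$ maps the left label of $e$ to its right label. For every $\delta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which no labeling satisfies more than a fraction $\delta$ [2, 14]. Encoding label cover by linear equations goes back to [1].

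**Theorem 5.1.** *Fix $p\in(0,1)$ and a rational $\rho>1$. For $H(x)=\|Ax-b\|_2^2$ with rational $A$, $b$ and $\lambda$, it is NP-hard to distinguish the following cases:*

(a) *$f(0)\ge\rho f^*>0$, so that a nonzero scaled stationary point exists;*

(b) *the origin is the only scaled stationary point.*

*Proof.* Let $C=1+4\rho/p$ and choose $0<\delta<\frac12(2C)^{-q}$. Given a label cover instance, use one block $x_e\in\mathbb R^\Sigma$ for each edge, so that $n=|E||\Sigma|$. Define $\sigma_ex_e\in\mathbb R^{\Sigma'}$ by

$$[\sigma_ex_e]_{a'}=\sum_{a:\,\sigma_e(a)=a'}x_{e,a}.$$

Let $L$ be the subspace on which $x_e$ depends only on the left endpoint of $e$, $\sigma_ex_e$ depends only on the right endpoint, and all blocks have the same sum. Let $\Pi$ be the orthogonal projector onto $L^\perp$, and let $s(x)=|E|^{-1}\sum_{e,a}x_{e,a}$. Note that $|s(x)|^p\le\|x\|_p^p$. Set

$$H(x)=(1-s(x))^2+D^2\|\Pi x\|_2^2,\qquad\lambda=\frac1{\rho|E|},$$

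where $D$ is a polynomially bounded integer with $D\ge(2n)^{1/p}(p\lambda/2)^{-q}$. These data can be computed in polynomial time, and $f(0)=1$.

If a labeling satisfies all edges, let $y_e$ be the unit vector of the left label of $e$. Then $y\in L$, $s(y)=1$ and $f(y)=1/\rho$, so (a) holds.

Now suppose that no labeling satisfies more than a fraction $\delta$ of the edges. We first show that

$$\|x\|_p^p\ge C|E|\,|s(x)|^p,\qquad\forall x\in L. \tag{5.1}$$

Otherwise, some $x\in L$ has $s(x)=1$ and $\|x\|_p^p<C|E|$. At least half of the edges then have $\|x_e\|_p^p\le2C$. Give the right endpoint of $e$ the first label $a'$ maximizing $|[\sigma_ex_e]_{a'}|$. Give its left endpoint the label $a$ with probability $|x_{e,a}|^p/\|x_e\|_p^p$. Both rules are well defined because $x\in L$.

For an edge with $\|x_e\|_p^p\le2C$, put $t=\|\sigma_ex_e\|_\infty$. Subadditivity of $|\cdot|^p$ gives

$$1\le\|\sigma_ex_e\|_1\le t^{1-p}\|\sigma_ex_e\|_p^p\le2Ct^{1-p}.$$

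It also shows that this edge is satisfied with probability at least $t^p/(2C)\ge(2C)^{-q}$. The expected fraction of satisfied edges thus exceeds $\delta$. This contradiction proves (5.1).

Suppose that $x\ne0$ is a scaled stationary point, and write $s=s(x)$. Summing the equations $G_i(x)=0$ gives

$$2s(1-s)=2D^2\|\Pi x\|_2^2+p\lambda\|x\|_p^p.$$

Hence $0<s<1$, $\|\Pi x\|_2<1/D$ and

$$p\lambda\|x\|_p^p<2s. \tag{5.2}$$

Since $\|x\|_p^p\ge s^p$, (5.2) implies $s>(p\lambda/2)^q$. By the choice of $D$, we get $\|\Pi x\|_p^p\le nD^{-p}\le s^p/2$.

The point $x'=x-\Pi x$ lies in $L$ and satisfies $|s(x')|^p\ge s^p/2$. From (5.1),

$$\|x\|_p^p\ge\|x'\|_p^p-\|\Pi x\|_p^p\ge\tfrac12(C-1)|E|s^p.$$

Therefore $p\lambda\|x\|_p^p\ge2s^p>2s$, which contradicts (5.2). So (b) holds. □
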